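\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\defined}{\triangleq}
\newcommand{\de}{\mathop{}\!\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\remEnde}{\hfill$\triangle$}

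\begin{document}

\title{The Complexity of Analytic Finite State Mean Field Games\\ with Common Shocks and a Lipschitz Master Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the cost of solving finite state mean field games whose common noise consists of shocks at random times. The number of shocks is unbounded, their intensity may depend on the population, and they relocate the players by maps that depend neither on time nor on the population. We assume that the reduced-form coefficients are analytic and that the master equation has a Lipschitz solution. The latter holds on short horizons, and on every horizon for Lasry--Lions monotone games with exogenous intensities. An explicit deterministic algorithm then computes the equilibrium values at any given time and population state with error $\eps$ from
\[
(1/\eps)^{(1+o(1))\,\log\log\log(1/\eps)/\log\log(1/\eps)}
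\]
evaluations of the coefficients. This grows more slowly than every power of $1/\eps$, and for a fixed horizon and fixed regularity constants it does not depend on the number of states. Among bounds that are uniform in the number of states it is optimal, including the leading constant in the exponent, even for randomized algorithms.
\end{abstract}

\allowdisplaybreaks

\section{Introduction}

Mean field games, which go back to Lasry and Lions \cite{LL} and Huang et al.\ \cite{HMC}, replace a large symmetric game by the control problem of one agent who faces the distribution of all others. With independent risks this distribution is deterministic, and on a space of $S$ states an equilibrium solves a boundary value problem for $2S$ ordinary differential equations. Common noise destroys this reduction. One is left with the master equation, a partial differential equation on a simplex of dimension $S-1$, and grid methods for it have a cost that is exponential in $S$.

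Neumann and Seifried \cite{NS} proposed a form of common noise that is meant to remain tractable. Shocks arrive with an intensity that may depend on the population, relocate the players, and change the dynamics and the rewards. They reduce the game with at most $n$ shocks to ordinary differential equations parameterized by the shock times, solve these on short horizons, and obtain approximate equilibria for an unbounded number of shocks. This avoids a grid on the simplex, but the dimension returns through $n$. In general an accuracy $\eps$ requires about $\log(1/\eps)/\log\log(1/\eps)$ shocks, and tabulating a function of that many shock times by a method of fixed order costs more than any power of $1/\eps$. The numerical example in \cite{NS} has $n=2$. This leaves open whether the game is tractable in $S$ and $\eps$ at the same time.

In this paper we settle this question under two hypotheses. The reduced-form coefficients are \emph{analytic}, with relocations that do not depend on time or on the population, and the master equation has a \emph{Lipschitz} solution, which we call the master field. The second hypothesis follows from the first on short horizons, and on all horizons for monotone games with exogenous intensities. The algorithm and its analysis use no monotonicity. Throughout we write
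\[
p\defined\log(1/\eps),\qquad \beta(\eps)\defined\frac{\log\log p}{\log p},
\]
so that $\beta(\eps)\to0$ as $\eps\to0$.

Our main contributions are the following. First, we give a deterministic algorithm that computes the master field at any given point with error $\eps$ from $\eps^{-(1+o(1))\beta(\eps)}$ evaluations of the coefficients, with $O(S^2)$ arithmetic operations per evaluation (Theorem~\ref{thm:upper}). The number of evaluations depends on the horizon and the regularity constants, but not on $S$. The same bound, per interval between shocks, holds for the equilibrium distribution along any shock history (Corollary~\ref{cor:path}). Second, we prove that every deterministic or randomized algorithm needs $\eps^{-(1-o(1))\beta(\eps)}$ evaluations, already for monotone games with $O(p/\log p)$ states (Theorem~\ref{thm:lower}). The logarithm of the complexity, taken uniformly over the number of states, is therefore asymptotic to
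\[
\frac{\log(1/\eps)\,\log\log\log(1/\eps)}{\log\log(1/\eps)}
\]
for every horizon. Third, we show that the first result fails for merely Lipschitz coefficients, where no deterministic algorithm is even polynomial in $S$ and $1/\eps$ (Proposition~\ref{prop:lip}). Finally, we verify our hypotheses in a corruption detection model with arbitrarily many departments. These results are asymptotic in $\eps$: the constants grow quickly with the horizon and the Lipschitz constant, and $\beta(\eps)$ tends to zero slowly.

The algorithm is an explicit Euler scheme on a tree that branches at most $n$ times along any path. With $N$ time steps this tree has at most about $2^n\binom{N}{n}$ nodes, and cutting it at $n$ branchings causes an error of order $C^n/n!$. The key point is that Richardson extrapolation in the step size reaches accuracy $\eps$ from trees with only about $p$ time steps. For $N\approx p$ and $n\approx p/\log p$ one has $\log\binom Nn\approx p\,\beta(\eps)$. The lower bound comes from the same binomial coefficient, which now counts the polynomials of degree about $p$ in $n$ shock times.

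\subsection{Related Literature}

The model is that of \cite{NS}; shocks at deterministic dates were treated earlier in \cite{BHS}. The master equation with common jumps of constant intensity is due to Bertucci, Lasry and Lions \cite{BLL1}, who showed that monotonicity yields Lipschitz bounds. We use their notion of a Lipschitz solution and their fixed point map \cite{BLL2}, and our Lemma~\ref{lem:stab} is a discrete relative of \cite[Proposition 1.12]{BLL2}. The existence result in Theorem~\ref{thm:exist} follows these papers and the duality argument of \cite{CDLL}. We prove it because we need constants that do not depend on $S$.

On the numerical side, Cohen, Lauri\`ere and Zell \cite{CLZ} analyse neural network methods for the finite state master equation without common noise. They show that a small loss is attainable and implies a small error, which does not bound the cost of training. Chassagneux, Crisan and Delarue \cite{CCD} exploit a Lipschitz decoupling field in a recursive Picard method for McKean--Vlasov equations. Explicit schemes that insert the value at the next time step into the drift appear in \cite{DM}. Multilevel Picard methods use nested Picard iterations to reach a cost polynomial in the dimension and in $1/\eps$ for semilinear equations and decoupled forward-backward equations \cite{HJKNW,HN}. They are randomized, and their rates are at best of Monte Carlo order. We are not aware of a published deterministic method for mean field games with common noise whose cost is proved to be polynomial in both $S$ and $1/\eps$.

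Extrapolation of Euler schemes is classical \cite{TT}; see \cite{AB} for schemes of arbitrary fixed order that cover piecewise deterministic processes. The idea of letting the order grow with the accuracy has been used for linear evolution equations in \cite{LKW} and, under analyticity, in \cite{Kou}. Our iteration on shrinking complex domains is modelled on backward error analysis for ordinary differential equations \cite{BG}, \cite[Chapter IX]{HLW}. The new difficulty is that the master equation is quasilinear and nonlocal, and that only one derivative may be lost per order in the step size, uniformly in the dimension. That regular solutions of hyperbolic systems with analytic data stay analytic goes back to \cite{AM}. The lower bound combines Bakhvalov's average-case argument (see \cite{TWW}) with the squares of vanishing polynomials familiar from cubature theory \cite{Stroud}.

The paper is organized as follows. Section~\ref{sec:model} introduces the model and the master field. Section~\ref{sec:upper} presents and analyses the algorithm, Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:appl} treats the corruption detection model. Appendix~\ref{app:analytic} proves that the master field is analytic, and Appendix~\ref{app:exist} proves the existence theorem.

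\section{Mean Field Model}\label{sec:model}

We begin with an informal description. Let $Z_t$ be the number of shocks up to time $t$ and $M_t$ the distribution of the agents over the states. An agent in state $i$ who uses the action $a$ moves to $j$ with intensity $Q^{ij}(t,Z_t,M_t,a)$ and earns the running reward $\psi^i(t,Z_t,M_t,a)$. At the horizon $T$ she receives $\Psi^i(Z_T,M_T)$. When $k$ shocks have occurred, the next one arrives with intensity $\lambda(t,k,M_t)$ and sends all agents in state $i$ to the state $J_k(i)$.

\subsection{Mathematical Setup}

Let $\mathbb S=\{1,\dots,S\}$ with $S\ge2$, let $\PP$ be the probability simplex on $\mathbb S$, and let $\mathbb A$ be a Borel set of actions. Distributions are row vectors and carry the $\ell^1$ norm. Values are column vectors and carry the maximum norm. For matrices we use $|Q|\defined\max_i\sum_j|Q^{ij}|$, which is compatible with both.

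The functions $Q$, $\psi$, $\Psi$ and $\lambda\ge0$ are bounded and Borel measurable, and $Q$ takes values in the intensity matrices. The relocation maps $J_k:\mathbb S\to\mathbb S$ are encoded by the stochastic matrices $R_k^{ij}\defined\mathbb I_{\{J_k(i)=j\}}$. A game with a bounded number of shocks is obtained by setting $\lambda=0$ for large $k$.

Let $\mathfrak G$ be the filtration generated by $Z$. A strategy $\alpha$ is an $\mathbb A$-valued process that is predictable for the filtration generated by $Z$ and the agent's state $X$. Given a $\mathfrak G$-adapted c\`adl\`ag process $M$ in $\PP$, we denote by $\mathbb P^\alpha$ the law under which $Z_0=0$, $X_0\sim m_0$, and $(X,Z)$ has the jumps and intensities described above; see \cite[Appendix A]{NS}. The agent's reward is
\[
\mathcal R(\alpha,M)\defined\mathbb E^\alpha\Big[\int_0^T\psi^{X_t}(t,Z_t,M_t,\alpha_t)\de t+\Psi^{X_T}(Z_T,M_T)\Big].
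\]

\begin{definition}
A pair $(\hat\alpha,\hat M)$ is an \emph{$\eps$-equilibrium} if $\mathcal R(\alpha,\hat M)\le\mathcal R(\hat\alpha,\hat M)+\eps$ for all strategies $\alpha$, and $\mathbb P^{\hat\alpha}(X_t=\cdot\,|\mathfrak G_t)=\hat M_t$ for all $t\in[0,T]$. For $\eps=0$ it is a \emph{mean field equilibrium}.
\end{definition}

The following assumption involves parameters $K,V\ge1$ and $\rho\in(0,1]$. We write $\VV\defined[-V,V]^S$ and $\mathbb H\defined\{m\in\mathbb C^S:\sum_im^i=1\}$.

\begin{assumption}[analytic coefficients]\label{ass:main}\leavevmode
\begin{itemize}
\item[(i)] For each $i$ there is a Borel measurable maximizer $\hat a^i(t,k,m,v)$ of the function $a\mapsto\psi^i(t,k,m,a)+\sum_jQ^{ij}(t,k,m,a)v^j$. The reduced-form coefficients $\hat Q^{ij}(t,k,m,v)$ and $\hat\psi^i(t,k,m,v)$ are the values of $Q^{ij}$ and $\psi^i$ at this action.
\item[(ii)] We have $\sup|\Psi|+T\sup|\psi|\le V-1$.
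\item[(iii)] For each $k$, the functions $\hat Q$, $\hat\psi$, $\lambda$ and $\Psi$ extend holomorphically from $[0,T]\times\PP\times\VV$ to the set of $(t,m,v)\in\mathbb C\times\mathbb H\times\mathbb C^S$ whose components have distance less than $\rho$ from $[0,T]$, $\PP$ and $\VV$, respectively. The extensions are bounded by $K$.
\end{itemize}
\end{assumption}

Assumption~\ref{ass:main} is in force everywhere except in Proposition~\ref{prop:lip}. We set
\begin{align*}
F(t,k,m,v)&\defined m\,\hat Q(t,k,m,v),\\
G(t,k,m,v,v^+)&\defined\hat\psi(t,k,m,v)+\hat Q(t,k,m,v)\,v+\lambda(t,k,m)(v^+-v),
\end{align*}
and for a function $Y(t,k,m)$ we write
\[
\cJ Y(t,k,m)\defined R_kY(t,k+1,mR_k),\qquad F[Y]\defined F(\cdot,Y),\qquad G[Y]\defined G(\cdot,Y,\cJ Y).
\]

We use Cauchy's estimates in a form that holds for all norms and in all dimensions. If a holomorphic map is bounded by $b$ on a ball of radius $\varrho$, then its first and second derivatives at the centre have norms at most $b/\varrho$ and $4b/\varrho^2$, as one sees by restricting it to complex lines and planes. Hence there is a number $B\ge K$, depending only on $K,V,\rho$, such that $\hat Q,\hat\psi,\Psi,F,G$ are bounded by $B$ and $B$-Lipschitz when all arguments are within $3\rho/4$ of their real ranges. Here products of spaces carry the sum of the norms. By the identity theorem, the entries of $F$ sum to zero also for complex arguments.

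\subsection{Master Field and Verification}

\begin{definition}\label{def:field}
Let $L\ge1$. A \emph{master field with constant $L$} is a continuous function $U:[0,T]\times\mathbb N_0\times\PP\to\VV$ that is $L$-Lipschitz in $m$ and satisfies, for all $(t,k,m)$,
\begin{equation}\label{eq:field}
U(t,k,m)=\Psi(k,\mu_T)+\int_t^TG[U](s,k,\mu_s)\de s,\quad\text{where }\dot\mu_s=F[U](s,k,\mu_s),\ \mu_t=m.
\end{equation}
\end{definition}

The characteristic $\mu$ stays in $\PP$ because $\hat Q$ is an intensity matrix. Equation \eqref{eq:field} is the integrated form, in the sense of \cite{BLL2}, of the master equation
\begin{equation}\label{eq:master}
\partial_tU+D_mU\cdot F[U]+G[U]=0,\qquad U(T,\cdot)=\Psi.
\end{equation}
We call the game \emph{monotone} if $Q$, $\lambda$ and $\hat a$ do not depend on $m$, the running reward has the form $\psi=\psi_0(t,k,a)+f(t,k,m)$, and for all arguments
\[
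(m-m')\big(f(t,k,m)-f(t,k,m')\big)\le0,\qquad(m-m')\big(\Psi(k,m)-\Psi(k,m')\big)\le0.
\]

\begin{theorem}[existence of a master field]\label{thm:exist}
There is $T_0>0$, depending only on $K,V,\rho$, with the following property. If $T\le T_0$, or if the game is monotone, then it has a master field whose constant $L$ depends only on $T,K,V,\rho$.
\end{theorem}

The proof is deferred to Appendix~\ref{app:exist}. In the rest of this section and in Section~\ref{sec:upper} we assume that a master field $U$ with constant $L$ exists. A \emph{constant} is a positive number that depends only on $T,K,V,\rho,L$. In particular it does not depend on $S$.

The equilibrium system of \cite{NS}, written for an unbounded number of shocks, is indexed by the shock histories $u=(u_1\le\dots\le u_k)$. For $t\in[u_k,T]$ it reads
\begin{equation}\label{eq:E}\tag{E}
\begin{aligned}
&\partial_t\mu(t,u)=F\big(t,k,\mu(t,u),v(t,u)\big),\\
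&\partial_tv(t,u)=-G\big(t,k,\mu(t,u),v(t,u),R_kv(t,(u,t))\big),\\
&\mu(0,\emptyset)=m_0,\qquad\mu(t,(u,t))=\mu(t,u)R_k,\qquad v(T,u)=\Psi(k,\mu(T,u)).
\end{aligned}
\end{equation}

\begin{theorem}[verification]\label{thm:verif}\leavevmode
\begin{itemize}
\item[(i)] Let $\tilde U$ be continuous, $\VV$-valued and Lipschitz in $m$, with $|\tilde U-U|\le\eps$ for some $\eps\ge0$. Let $M$ start at $m_0$, follow $F[\tilde U]$ between shocks, and be multiplied by $R_k$ at shock number $k+1$. Let $\tilde\alpha$ be the feedback strategy $\hat a^i(t,k,m,\tilde U(t,k,m))$, evaluated at $(X_{t-},Z_{t-},M_{t-})$. Then $(\tilde\alpha,M)$ is a $C\eps$-equilibrium for a constant $C$.
\item[(ii)] $U^i(t,k,m)$ is the optimal reward of an agent in state $i$ when the equilibrium generated by $U$ is started at $(t,k,m)$. In particular $|U|\le V-1$.
\item[(iii)] The system \eqref{eq:E} has exactly one solution with values in $\PP\times\VV$, and it satisfies $v(t,u)=U(t,k,\mu(t,u))$.
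\end{itemize}
\end{theorem}

\begin{proof}
Let $x$ be a Lipschitz curve in $\PP$. Comparing it with the characteristic through $(s,x_s)$ and using \eqref{eq:field}, we see that $s\mapsto U(s,k,x_s)$ is Lipschitz and that for almost all $s$
\begin{equation}\label{eq:chain}
\Big|\frac{\de}{\de s}U(s,k,x_s)+G[U](s,k,x_s)\Big|\le L\,\big|\dot x_s-F[U](s,k,x_s)\big|.
\end{equation}
Put $y_s\defined U(s,Z_s,M_s)$. At a shock $y^X$ jumps to $(\cJ U)^{X_-}$. Dynkin's formula for $y_s^{X_s}$ and \eqref{eq:chain} therefore give, for every strategy $\alpha$,
\[
\mathcal R(\alpha,M)=m_0y_0+\mathbb E^\alpha\int_0^T\Big(\psi(\alpha_s)+Q(\alpha_s)y_s-\hat\psi(y_s)-\hat Q(y_s)y_s\Big)^{X_s}\de s+r_\alpha,
\]
where $|r_\alpha|\le TLB\eps$ and the arguments $(s,Z_s,M_s)$ are omitted. The integrand is nonpositive, and for $\alpha=\tilde\alpha$ it is at least $-B(1+V)\eps$. Given the path of $Z$, the law of $X$ under $\tilde\alpha$ solves the same linear forward equation as $M$, with the same jumps; see \cite[Lemma 4.4]{NS}. This proves (i). The same computation with $\eps=0$, started at $(t,k,m)$ in state $i$, proves (ii).

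For (iii), the flow of $F[U]$ and $v=U(t,k,\mu)$ solve \eqref{eq:E} by \eqref{eq:field}. For any solution, let $e(t)$ be the supremum of $|v(s,u)-U(s,k,\mu(s,u))|$ over all $s\ge t$ and all histories up to time $s$. Then \eqref{eq:chain} gives $e(t)\le B(L+2)\int_t^Te(s)\de s$. Hence $e=0$, and $\mu$ follows $F[U]$.
\end{proof}

\section{Tree Scheme, Extrapolation and Upper Bound}\label{sec:upper}

We proceed in three steps. After stating the algorithm and the results (Section~\ref{sec:scheme}), we show that the scheme stays close to any Lipschitz function that nearly solves it (Section~\ref{sec:stab}). We then construct such a function that is holomorphic in the step size (Section~\ref{sec:step}). Finally, we combine the two facts (Section~\ref{sec:proofs}).

\subsection{The Algorithm}\label{sec:scheme}

An \emph{evaluation} returns the values of $\hat Q,\hat\psi,\lambda,\Psi$ at one point of $[0,T]\times\mathbb N_0\times\PP\times\VV$. Neither derivatives nor complex arguments are available. Let $\chi:\mathbb R^S\to\VV$ truncate each coordinate to $[-V,V]$.

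For $0<h\le1/K$ we define functions $W_h^n$ on the grid $t\in\{T,T-h,\dots\}\cap[0,T]$. Let $W_h^0\defined0$. For $n\ge1$ let $W_h^n(T,\cdot)\defined\Psi$ and
\begin{equation}\label{eq:scheme}
\begin{aligned}
W_h^n(t,k,m)&\defined W_h^n\big(t+h,k,m+hF(t,k,m,v)\big)+h\,G(t,k,m,v,v^+),\\
v&\defined\chi\big(W_h^{n-1}(t+h,k,m)\big),\qquad v^+\defined\chi\big(\cJ W_h^{n-1}(t+h,k,m)\big).
\end{aligned}
\end{equation}
Since $I+h\hat Q$ is a stochastic matrix, all distributions in \eqref{eq:scheme} lie in $\PP$. The recursion is explicit and is evaluated only at the points it visits.

For positive integers $A,r,n$ and $t<T$ we extrapolate to step size zero by
\begin{equation}\label{eq:extra}
U_{A,r,n}(t,k,m)\defined\sum_{j=0}^r\omega_jW^n_{h_j}(t,k,m),\qquad h_j\defined\frac{T-t}{A(r+j)},\qquad\omega_j\defined\frac{(-1)^{r-j}(r+j)^r}{j!\,(r-j)!},
\end{equation}
and we put $U_{A,r,n}(T,\cdot)\defined\Psi$. The $\omega_j=\prod_{i\ne j}h_i/(h_i-h_j)$ are the Lagrange weights at $0$. Hence
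\begin{equation}\label{eq:weights}
\sum_j\omega_jP(h_j)=P(0)\quad\text{if }\deg P\le r,\qquad\sum_j|\omega_j|\le\frac{(4r)^r}{r!}\le11^r.
\end{equation}

\begin{theorem}[error bound]\label{thm:error}
Let Assumption~\ref{ass:main} hold and let $U$ be a master field with constant $L$. There is a constant $C$ such that for all $A\ge C$ and $r,n\ge1$
\[
\sup_{t,k,m}|U_{A,r,n}(t,k,m)-U(t,k,m)|\le\Big(\frac CA\Big)^r+11^r\,\frac{C^n}{n!}.
\]
If $n\le2Ar$, then one value of $U_{A,r,n}$ requires at most $2(r+1)(4eAr/n)^n$ evaluations.
\end{theorem}

\begin{theorem}[upper bound]\label{thm:upper}
Under the assumptions of Theorem~\ref{thm:error}, let $\theta\defined(\log\log p)^{-1/2}$ and
\begin{equation}\label{eq:param}
A\defined\lceil e^{3/\theta}\rceil,\qquad r\defined\lceil\theta p\rceil,\qquad n\defined\big\lceil(1+\sqrt\theta)\,p/\log p\big\rceil.
\end{equation}
There is a constant $\eps_0$ such that $|U_{A,r,n}-U|\le\eps$ for $\eps\le\eps_0$. One value of $U_{A,r,n}$ is computed with at most
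\[
\eps^{-(1+o(1))\beta(\eps)}
\]
evaluations, $O(S^2)$ arithmetic operations per evaluation, and storage for $O(Sp)$ numbers. The term $o(1)$ depends only on $\eps$.
\end{theorem}

\begin{corollary}[computation of the equilibrium]\label{cor:path}
Under the assumptions of Theorem~\ref{thm:error}, the following holds for all $\eps$ below a constant.
\begin{itemize}
\item[(i)] With \eqref{eq:param}, the function $\tilde U=\chi(U_{A,r,n})$ generates a $C\eps$-equilibrium for every $m_0$.
\item[(ii)] For every history $u$ with $k$ shocks and every $t\in[u_k,T]$, the solution $(\mu(t,u),v(t,u))$ of \eqref{eq:E} can be computed deterministically with error $(k+1)\eps$ from $(k+1)\,\eps^{-(1+o(1))\beta(\eps)}$ evaluations.
\end{itemize}
\end{corollary}

In the remainder of this section and in Appendix~\ref{app:analytic} we suppress the argument $k$. All suprema include a supremum over $k$.

\subsection{Stability}\label{sec:stab}

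The \emph{defect} of a function $Y$ in the untruncated scheme is
\begin{equation}\label{eq:defect}
\cE_h(Y)(t,m)\defined\frac{Y\big(t+h,m+hF(t,m,\bar v)\big)-Y(t,m)}{h}+G(t,m,\bar v,\bar v^+),
\end{equation}
where $\bar v\defined Y(t+h,m)$ and $\bar v^+\defined\cJ Y(t+h,m)$.

\begin{lemma}\label{lem:stab}
Let $Y$ be $\VV$-valued and $(L+1)$-Lipschitz on $\PP$, with $Y(T,\cdot)=\Psi$ and $|\cE_h(Y)|\le\eta$ at all grid times $t<T$. Then, with $b\defined B(L+3)$,
\[
|W^n_h-Y|\le V\frac{(bT)^n}{n!}+e^{bT}\eta.
\]
\end{lemma}

\begin{proof}
Let $e_j^n\defined\sup_m|W_h^n-Y|(T-jh,m)$, so that $e^0_j\le V$ and $e_0^n=0$ for $n\ge1$. At $t=T-(j+1)h$ we have $|v-\bar v|\le e_j^{n-1}$ and $|v^+-\bar v^+|\le e_j^{n-1}$, because $\chi$ is nonexpansive and fixes $\VV$. In the first term of \eqref{eq:scheme} we first replace $W_h^n$ by $Y$, and only then $v$ by $\bar v$. This uses no regularity of $W^n_h$ and gives
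\[
e^n_{j+1}\le e^n_j+bh\,e_j^{n-1}+h\eta.
\]
The functions $\phi_n(s)\defined V(bs)^n/n!+\eta(e^{bs}-1)/b$ are nondecreasing and satisfy $\phi_n'=b\phi_{n-1}+\eta$. By induction, $e_j^n\le\phi_n(jh)$.
\end{proof}

\subsection{Dependence on the Step Size}\label{sec:step}

We work on complex domains that are invariant under both the characteristics and the relocations. Let $I=[t_0,t_1]\subseteq[0,T]$. For $t\in\mathbb C$ let $\pi_I(t)$ be the nearest point of $I$ and $d_I(t)\defined|t-\pi_I(t)|$. For $m\in\mathbb H$ let $d_\PP(m)$ be its distance from $\PP$. With $\kappa\defined B(1+4L)$ and $0<\sigma\le\rho/4$ we define
\[
\nu_I(t,m)\defined\big(d_\PP(m)+Bd_I(t)\big)e^{\kappa(t_1-\pi_I(t))},\qquad\Omega(I,\sigma)\defined\{(t,m)\in\mathbb C\times\mathbb H:\nu_I(t,m)<\sigma\}.
\]
Since $d_\PP(mR_k)\le d_\PP(m)$, the operator $\cJ$ acts on functions on $\Omega(I,\sigma)$. At each fixed $t$ it increases neither the supremum nor the Lipschitz constant. Let $\gamma_t$ be the path that runs straight from $t$ to $\pi_I(t)$ and then along the real axis to $t_1$.

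We call a holomorphic function $Y$ on $\Omega(I,\sigma)$ \emph{admissible} if it is $4L$-Lipschitz in $m$, its values have distance at most $\rho/2$ from $\VV$, and it maps $I\times\PP$ into $\VV$. Then $F[Y]$ is bounded by $B$ and $\kappa$-Lipschitz in $m$. We write $\cD_Yg\defined\partial_tg+D_mg\cdot F[Y]$. The next two results are proved in Appendix~\ref{app:analytic}.

\begin{lemma}[complex characteristics]\label{lem:char}
Let $Y$ be admissible on $\Omega=\Omega(I,\sigma)$. For $(t,m)\in\Omega$ the equation $\de\mu_s/\de s=F[Y](s,\mu_s)$, $\mu_t=m$, has a solution along $\gamma_t$ with $(s,\mu_s)\in\Omega$. If $g$ is holomorphic on $\Omega$, then $\mu_{t_1}$ and
\[
\cI_Yg(t,m)\defined\int_{\gamma_t}g(s,\mu_s)\de s
\]
are holomorphic functions of $(t,m)\in\Omega$, with $\cD_Y\mu_{t_1}=0$ and $\cD_Y\cI_Yg=-g$.
\end{lemma}

\begin{proposition}[analyticity of the master field]\label{prop:analytic}
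There is a constant $\sigma_0\le\rho/8$ such that $U$ extends to a holomorphic solution of \eqref{eq:master} on $\{d_{[0,T]}(t)<2\sigma_0,\ d_\PP(m)<2\sigma_0\}$. The extension is $4L$-Lipschitz in $m$, and its values have distance at most $\rho/2$ from $\VV$.
\end{proposition}

For $\sigma\le\sigma_0$ let $\Omega_\sigma\defined\Omega([0,T],\sigma)$. Then $U$ is admissible on $\Omega_\sigma$. By Cauchy's estimate on the convex set $\{d_{[0,T]}(t)<\sigma_0,\ d_\PP(m)<\sigma_0\}$, its Lipschitz norm in $z=(t,m)$ is bounded by a constant. If $z\in\Omega_{\sigma_0}$, then $\nu_{[0,T]}(z')\le\nu_{[0,T]}(z)e^{\kappa|z'-z|}+Be^{\kappa T}|z'-z|$. Hence there is a constant $c_1\le1$ such that for $0<\delta<\sigma\le\sigma_0$
\begin{equation}\label{eq:nested}
z\in\Omega_{\sigma-\delta},\quad|z'-z|\le c_1\delta\qquad\Longrightarrow\qquad z'\in\Omega_\sigma.
\end{equation}

We abbreviate $\cD=\cD_U$ and $\cI=\cI_U$. For holomorphic $w:\Omega_\sigma\to\mathbb C^S$ we use the norms
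\[
\|w\|_\sigma\defined\sup_{\Omega_\sigma}|w|,\qquad[w]_\sigma\defined\|w\|_\sigma+\|\cD w\|_\sigma.
\]
The linearization of \eqref{eq:master} at $U$ is
\[
\cL w\defined\cD w+\cK w,\qquad\cK w\defined D_mU\cdot(D_vF\,w)+D_vG\,w+D_{v^+}G\,\cJ w,
\]
where the derivatives of $F$ and $G$ are taken at $(t,m,U,\cJ U)$. Inverting $\cL$ costs no part of the domain and gains the derivative along the characteristics.

\begin{lemma}\label{lem:linear}
There is a constant $C_1\ge1$ such that for $\sigma\le\sigma_0$ and every bounded holomorphic $g$ on $\Omega_\sigma$, the function $w=\cS g\defined\sum_{j\ge0}(\cI\cK)^j\cI g$ is holomorphic on $\Omega_\sigma$ and satisfies
\[
\cL w=-g,\qquad w(T,\cdot)=0,\qquad[w]_\sigma\le C_1\|g\|_\sigma.
\]
\end{lemma}

\begin{proof}
At each fixed $t$ we have $\sup_m|\cK w|\le b'\sup_m|w|$, where $b'\defined(4L+2)B$. If $s$ lies on $\gamma_t$, then $\gamma_s$ is the remaining part of $\gamma_t$. By induction,
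\[
|(\cI\cK)^j\cI g(t,m)|\le\frac{(b')^j|\gamma_t|^{j+1}}{(j+1)!}\|g\|_\sigma,
\]
where the length $|\gamma_t|$ is at most $T+1$. So the series converges uniformly, and $w=\cI(g+\cK w)$. By Lemma~\ref{lem:char}, $\cD w=-g-\cK w$, which also bounds $\|\cD w\|_\sigma$.
\end{proof}

The consistency error of the scheme involves two derivatives. Paying for both by Cauchy's estimate would lead to about $p^2$ time steps and to a merely polynomial cost. The next lemma shows that in the norm $[\cdot]_\sigma$ only one factor $1/\delta$ is lost. The reason is that the Euler step nearly follows a characteristic.

\begin{lemma}\label{lem:key}
There are constants $c_2\le1\le C_2,C_3$ such that the following holds for $0<\delta<\sigma\le\sigma_0$, for $h\in\mathbb C$, and for holomorphic $w,w'$ on $\Omega_\sigma$.
\begin{itemize}
\item[(i)] If $|h|,[w]_\sigma\le c_2\delta$, then $\cE_h(U+w)$, extended continuously to $h=0$, is well defined and holomorphic on $\Omega_{\sigma-\delta}$. On this set $|D_mw|\le1$, and
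\[
\|\cE_h(U+w)\|_{\sigma-\delta}\le C_2\big(|h|+[w]_\sigma\big).
\]
\item[(ii)] If $|h|,[w]_\sigma,[w']_\sigma\le\eta\le c_2\delta/2$, then
\[
\big\|\cE_h(U+w')-\cE_h(U+w)-\cL(w'-w)\big\|_{\sigma-\delta}\le C_3\,\frac\eta\delta\,[w'-w]_\sigma.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $c_2\defined\min\{c_1/(2+2B),\rho/8\}$, $Y\defined U+w$ and $z=(t,m)\in\Omega_{\sigma-\delta}$. By \eqref{eq:nested}, the vectors $\bar v,\bar v^+$ in \eqref{eq:defect} are defined, and they lie within $3\rho/4$ of $\VV$. Thus $\bar F\defined F(t,m,\bar v)$ satisfies $|\bar F|\le B$, and the points $z_s\defined(t+sh,m+sh\bar F)$, $s\in[0,1]$, are within $c_1\delta/2$ of $z$. By \eqref{eq:nested} and Cauchy's estimate,
\[
|D_mw(z_s)|\le\frac{2\|w\|_\sigma}{c_1\delta}\le1,\qquad\text{so}\qquad|D_mY(z_s)|\le4L+1.
\]
The difference quotient in \eqref{eq:defect} equals $\int_0^1(\partial_tY(z_s)+D_mY(z_s)\cdot\bar F)\de s$. Since $\cD U=-G[U]$, we obtain
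\begin{equation}\label{eq:repr}
\cE_h(Y)(z)=\int_0^1\Big(\cD w(z_s)+D_mY(z_s)\cdot\big(\bar F-F[U](z_s)\big)+G(z,\bar v,\bar v^+)-G[U](z_s)\Big)\de s.
\end{equation}
This formula is meaningful also for $h=0$. As $U$, $F$ and $G$ are Lipschitz, both $\bar F-F[U](z_s)$ and $G(z,\bar v,\bar v^+)-G[U](z_s)$ are bounded by a constant times $|h|+\|w\|_\sigma$. This proves (i).

For (ii), fix $z$ and consider $\Gamma(h,w)\defined\cE_h(U+w)(z)$ on the ball of radius $\varrho\defined c_2\delta$ for the norm $\max\{|h|,[w]_\sigma\}$. By \eqref{eq:repr}, $\Gamma$ is holomorphic on every finite-dimensional section of this ball. By (i) it is bounded by $2C_2\varrho$. Cauchy's estimate bounds its second derivative on the ball of radius $\varrho/2$ by $32C_2/\varrho$. Hence on the segment from $(h,w)$ to $(h,w')$ the derivative of $\Gamma$ differs from its derivative at the origin by at most $32C_2\eta/\varrho$. Finally, $\cE_0(Y)=\partial_tY+D_mY\cdot F[Y]+G[Y]$, so the derivative at the origin in the direction $(0,w'-w)$ is $\cL(w'-w)(z)$. Integrating along the segment gives (ii).
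\end{proof}

\begin{proposition}[approximate solutions]\label{prop:approx}
There is a constant $C_0$ such that for every $r\ge1$ there are functions $Y_h$ on $\Omega_{\sigma_0/2}$, depending holomorphically on $h$ in the disc $|h|<1/(C_0r)$, with
\[
Y_0=U,\qquad Y_h(T,\cdot)=\Psi,\qquad|Y_h-U|\le1.
\]
For real $h>0$ the function $Y_h$ is $\VV$-valued and $(L+1)$-Lipschitz in $m$ on $[0,T]\times\PP$, and
\[
|\cE_h(Y_h)|\le(C_0rh)^r\qquad\text{on }[0,T-h]\times\PP.
\]
\end{proposition}

\begin{proof}
Let $\delta\defined\sigma_0/(2r)$ and $\sigma_j\defined\sigma_0-j\delta$. Put $\eta\defined2C_1C_2|h|$ and $q\defined C_1C_3\eta/\delta$. We choose the constant $C_0\ge C_2$ so large that $|h|<1/(C_0r)$ implies
\[
\eta\le c_2\delta/2,\qquad q\le\min\{1/2,\,C_0r|h|\}.
\]
Starting from $w_0\defined0$, define on $\Omega_{\sigma_{j+1}}$
\[
g_j\defined\cE_h(U+w_j),\qquad w_{j+1}\defined w_j+\cS g_j.
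\]
We claim that for $0\le j\le r-1$
\begin{equation}\label{eq:induct}
[w_j]_{\sigma_j}\le\eta,\qquad\|g_j\|_{\sigma_{j+1}}\le C_2|h|\,q^j.
\end{equation}
For $j=0$ this is Lemma~\ref{lem:key}(i). Suppose that it holds up to some $j\le r-2$. Lemma~\ref{lem:linear} gives $[w_{j+1}]_{\sigma_{j+1}}\le C_1C_2|h|\sum_{i\le j}q^i\le\eta$ and $\cL(w_{j+1}-w_j)=-g_j$. Therefore
\[
g_{j+1}=\cE_h(U+w_{j+1})-\cE_h(U+w_j)-\cL(w_{j+1}-w_j).
\]
Lemma~\ref{lem:key}(ii) with $\sigma=\sigma_{j+1}$ yields $\|g_{j+1}\|_{\sigma_{j+2}}\le q\|g_j\|_{\sigma_{j+1}}$, and \eqref{eq:induct} follows.

Set $Y_h\defined U+w_{r-1}$. Its defect $g_{r-1}$ is at most $C_2|h|q^{r-1}\le(C_0r|h|)^r$. By \eqref{eq:induct} we have $Y_0=U$ and $|Y_h-U|\le1$. The terminal condition comes from Lemma~\ref{lem:linear} and the Lipschitz bound from Lemma~\ref{lem:key}(i). Formula \eqref{eq:repr} and the uniformly convergent series for $\cS$ show inductively that all $g_j$ and $w_j$ are jointly holomorphic in $(z,h)$. The extensions of $F$, $G$ and $U$ are real for real arguments by the identity theorem, so $g_j$ and $w_j$ are real for real $(z,h)$. As $|U|\le V-1$ on $[0,T]\times\PP$, the function $Y_h$ is $\VV$-valued there.
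\end{proof}

\subsection{Proofs of the Upper Bounds}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Let $A\ge\max\{KT,2C_0T\}$ and $q\defined C_0T/A\le1/2$. Then $h_j\le1/K$ and $C_0rh_j\le q$. Fix $(t,m)\in[0,T)\times\PP$. By Proposition~\ref{prop:approx} and Lemma~\ref{lem:stab},
\[
|W^n_{h_j}(t,m)-Y_{h_j}(t,m)|\le V\frac{(bT)^n}{n!}+e^{bT}q^r.
\]
Let $P$ be the Taylor polynomial of degree $r$ of $h\mapsto Y_h(t,m)$ at $0$. For $i\ge1$ the $i$-th Taylor coefficient is at most $(C_0r)^i$, so $|Y_{h_j}(t,m)-P(h_j)|\le\sum_{i>r}q^i\le q^r$. Since $P(0)=U(t,m)$, it follows from \eqref{eq:weights} that
\[
|U_{A,r,n}(t,m)-U(t,m)|\le11^r\Big(V\frac{(bT)^n}{n!}+(1+e^{bT})q^r\Big).
\]
This is the asserted error bound.

Let $c_j^n$ be the number of evaluations for one value of $W_h^n(T-jh,\cdot)$. Then $c^0_j=0$, and for $n\ge1$ we have $c_0^n=1$ and $c^n_{j+1}=1+c^n_j+2c_j^{n-1}$. Pascal's rule gives by induction
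\[
c_j^n+\frac12\le\frac32\sum_{i=0}^n2^i\binom ji.
\]
Each of the $r+1$ terms in \eqref{eq:extra} uses at most $N=2Ar$ steps, and $\sum_{i\le n}\binom Ni\le(eN/n)^n$ for $n\le N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Once $e^{1/\theta}\ge C$, we have $(C/A)^r\le e^{-2r/\theta}\le\eps^2$. Moreover,
\[
\log\frac{n!}{11^rC^n}\ge n\log\frac{n}{eC}-r\log11\ge(1+\sqrt\theta)\,p-O\Big(\theta p+\frac{p\log\log p}{\log p}\Big),
\]
which exceeds $p+\log2$ for large $p$. So the error is at most $\eps$.

For large $p$ we have $n\le2Ar$ and $\log(4eAr/n)=\log\log p+O(\sqrt{\log\log p})$. Since $n=(1+o(1))p/\log p$, the logarithm of the number of evaluations is at most $(1+o(1))\,p\,\beta(\eps)$. Each evaluation is followed by a bounded number of matrix-vector operations. At a fixed level $n$, the recursion \eqref{eq:scheme} is a forward loop in time that stores $O(S)$ numbers, and at most $n$ such loops are nested.
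\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:path}]
The function $\chi(U_{A,r,n})$ is built from finitely many Lipschitz maps, so (i) follows from Theorem~\ref{thm:verif}(i).

For (ii), consider an interval $[t_0,t_1]$ between two shocks, on which $\mu$ follows $F[U]$, and a starting point in $\PP$. With $A,r$ as in \eqref{eq:param}, let $\mu^{(j)}$ be the end point of the Euler polygon for $F[U]$ with $A(r+j)$ steps. We claim that for small $\eps$
\begin{equation}\label{eq:flow}
\Big|\sum_j\omega_j\mu^{(j)}-\mu_{t_1}\Big|\le\eps^2.
\end{equation}
Fix $\xi\in[-1,1]^S$. Consider the auxiliary game with one action, $\lambda=0$, $\psi=0$, terminal reward $(m\xi)\mathbf 1$ and intensity matrix $\hat Q(t,m,U(t,m))$, with $[t_0,t_1]$ rescaled to $[0,1]$. By Proposition~\ref{prop:analytic} it satisfies Assumption~\ref{ass:main} with parameters that are constants. Its master field is $(\mu_{t_1}\xi)\mathbf 1$, with constant $e^{\kappa T}$. In this game every $W_h^n$ is a multiple of $\mathbf 1$, the terms $G$ in \eqref{eq:scheme} vanish, and $W^n_{h_j}=(\mu^{(j)}\xi)\mathbf 1$ at the initial point for all $n\ge1$. Letting $n\to\infty$ in Theorem~\ref{thm:error} and maximizing over $\xi$ gives \eqref{eq:flow}.

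Now compute the polygons with $U$ replaced by the truncated approximation of Theorem~\ref{thm:upper} for the accuracy $\eps'\defined\eps/(11^rp)=\eps^{1+o(1)}$. By the discrete Gronwall inequality, each $\mu^{(j)}$ changes by $O(\eps')$. Hence the extrapolated value $x$ has error $o(\eps)$. We replace it by $x^+/|x^+|$, which is a nearest point of $\PP$; this at most doubles the error. The approximation of $U$ is called at most $2Ar(r+1)$ times, so the interval costs $\eps^{-(1+o(1))\beta(\eps)}$ evaluations.

We apply this to the $k+1$ intervals in turn. The exact evolution, including the relocations, is $e^{\kappa T}$-Lipschitz in its starting point, so the total error in $\mu(t,u)$ is $(k+1)o(\eps)$. One further call gives $v(t,u)=U(t,k,\mu(t,u))$.
\end{proof}

\section{Lower Bounds for Arbitrary Algorithms}\label{sec:lower}

In this section an algorithm is given $S$, the relocation maps and a point $(t,k,m)$. It chooses its evaluations adaptively and possibly at random, and all other measurable operations are free.

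\begin{theorem}[lower bound]\label{thm:lower}
Let $T>0$, $K,V\ge3$, $L\ge2$ and $\rho\in(0,1]$. For each small $\eps$ there is a number of states $S\le3+p/\log p$ with the following property. Suppose that an algorithm makes at most $N$ evaluations. Suppose also that, for every monotone game with $S$ states that satisfies Assumption~\ref{ass:main} and has a master field $U$ with constant $L$, and for every $m$, it returns $U(0,0,m)$ up to an error $\eps$ with probability at least $2/3$. Then
\[
N\ge\eps^{-(1-o(1))\beta(\eps)}.
\]
\end{theorem}

The proof uses games in which the population records the waiting times between the shocks. Fix $n\ge1$ and take the $S=n+3$ states $0,1,\dots,n,\ast,\circ$. There is one action, no relocation and no running reward, and $\lambda=1$. While $Z_t=k\le n$, agents move from $\ast$ to $k$ with intensity $1/(T+2-t)$. There are no other transitions. Given a function $\varphi$ of $n+1$ variables, the terminal reward is
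\begin{equation}\label{eq:hard}
\Psi^i(k,m)\defined-m^i+\mathbb I_{\{k=n,\,i=\circ\}}\,\varphi(m^0,\dots,m^n).
\end{equation}

If $\varphi$ is $1/S$-Lipschitz for the $\ell^1$ norm, then it is $1$-Lipschitz for the Euclidean norm, and the game is monotone. The law of $(X,Z)$ does not depend on the initial distribution $m$ of the population, and $m\mapsto M_T$ is $1$-Lipschitz. Hence the values $U$ are $2$-Lipschitz in $m$.

Let the whole population start in $\ast$, and call this distribution $e_\ast$. On $\{Z_T=n\}$, mass leaves $\ast$ at the constant speed $1/(T+2)$, so $(T+2)M_T^k$ is the time that $Z$ spends at $k$. Let $\xi$ be uniformly distributed on the probability simplex in $\mathbb R^{n+1}$, and let $\tau_T\defined T/(T+2)$. Given $Z_T=n$, the shock times are uniform order statistics, and therefore
\begin{equation}\label{eq:target}
U^\circ(0,0,e_\ast)=e^{-T}\frac{T^n}{n!}\,\mathbb E[\varphi(\tau_T\xi)].
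\end{equation}
We write $\|P\|_2\defined\mathbb E[P(\xi)^2]^{1/2}$.

\begin{lemma}\label{lem:poly}
If $P$ is a real homogeneous polynomial of degree $d$ in $n+1$ variables, then $|P(z)|\le3^{n/2+d}\,|z|^d\,\|P\|_2$ for all $z\in\mathbb C^{n+1}$, where $|z|$ is the $\ell^1$ norm.
\end{lemma}

\begin{proof}
Let $E=(E_0,\dots,E_n)$ have independent standard exponential entries. Then $E/|E|$ has the law of $\xi$ and is independent of the gamma variable $|E|$. Hence $\mathbb E[P(E)^2]=\|P\|_2^2\,(n+2d)!/n!$.

The products $\ell_\alpha$ of Laguerre polynomials are orthonormal for the law of $E$, and $x^\alpha$ equals $\pm\alpha!\,\ell_\alpha$ plus a polynomial of lower total degree. Writing $P=\sum_{|\alpha|=d}c_\alpha x^\alpha$, we get $\alpha!\,|c_\alpha|=|\mathbb E[P(E)\ell_\alpha(E)]|\le\mathbb E[P(E)^2]^{1/2}$. Since $\sum_{|\alpha|=d}|z^\alpha|/\alpha!=|z|^d/d!$, it follows that
\[
|P(z)|\le\Big(\frac{(n+2d)!}{n!\,d!\,d!}\Big)^{1/2}|z|^d\,\|P\|_2.
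\]
The multinomial coefficient is at most $3^{n+2d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d\ge1$, and let $\Pi$ be the space of real homogeneous polynomials of degree $2d$ in $n+1$ variables, with the norm $\|\cdot\|_2$. Its dimension is at most $2^{n+2d}$. Let $g$ be a standard Gaussian vector in $\Pi$. The event $\mathcal G\defined\{\|g\|_2^2\le16\dim\Pi\}$ has probability at least $15/16$.

In \eqref{eq:hard} take $\varphi(x)\defined\zeta g(x/\tau_T)$ with $\zeta\defined e^{-C_T(n+d)}$. By Lemma~\ref{lem:poly} we can choose $C_T$, depending only on $T$, such that on $\mathcal G$ we have $|\varphi(z)|\le1/S$ for all complex $z$ with $|z|\le2$. By Cauchy's estimate, $\varphi$ is then $1/S$-Lipschitz on $\{|z|\le1\}$. So on $\mathcal G$ the game is monotone and satisfies Assumption~\ref{ass:main}. It has a master field by Theorem~\ref{thm:exist}, and this field is $2$-Lipschitz by Theorem~\ref{thm:verif}(ii) and the observation above.

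Suppose that
\begin{equation}\label{eq:contra}
N<\binom{n+d}{n}\qquad\text{and}\qquad\eps\le\frac12\,e^{-T}\frac{T^n}{n!}\,\zeta\,3^{-n/2-d}.
\end{equation}
Run the algorithm on the random game, stopping it after $N$ evaluations if necessary. It succeeds with probability at least $\frac23\cdot\frac{15}{16}=\frac58$. By Fubini's theorem we can fix its random input so that this remains true.

Each evaluation reveals at most the value of $g$ at one point. Call these points $x_1,\dots,x_N$. Since each point is determined by the earlier answers, induction shows that the conditional law of $g$ given all answers is Gaussian, and that its covariance is the orthogonal projection onto
\[
\Pi_0\defined\{g_0\in\Pi:g_0(x_1)=\dots=g_0(x_N)=0\}.
\]
The homogeneous polynomials of degree $d$ form a space of dimension $\binom{n+d}{n}>N$. So one of them, $P$, vanishes at all $x_l$ and has $\|P\|_2=1$. Then $P^2\in\Pi_0$, the mean of $P^2$ over the simplex is $1$, and $\|P^2\|_2\le3^{n/2+d}$ by Lemma~\ref{lem:poly}.

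Consequently the mean of $g$ over the simplex is conditionally normal with standard deviation at least $3^{-n/2-d}$. By \eqref{eq:target} and \eqref{eq:contra}, $U^\circ(0,0,e_\ast)$ is conditionally normal with standard deviation at least $2\eps$. It lies within $\eps$ of the output with probability at most $1/\sqrt{2\pi}<5/8$. Thus \eqref{eq:contra} is impossible.

The bound for $\eps$ in \eqref{eq:contra} is at least $\exp(-n\log n-C_T'(n+d))$, where $C_T'$ depends only on $T$. With $\theta=(\log\log p)^{-1/2}$ choose
\[
d\defined\lfloor\theta p\rfloor,\qquad n\defined\big\lfloor(1-\sqrt\theta)\,p/\log p\big\rfloor.
\]
Then $n\log n+C_T'(n+d)\le p$ for large $p$, so the second condition in \eqref{eq:contra} holds. Hence the first one fails, and
\[
\log N\ge n\log(d/n)=(1-o(1))\,\frac{p\log\log p}{\log p}.\qedhere
\]
\end{proof}

\begin{remark}
The same lower bound holds, with larger $K,V,L$, for computing the equilibrium \emph{action}. Add an absorbing state $\bullet$, and a state from which the action $a\in[0,1]$ leads to $\circ$ and $\bullet$ with intensities $a$ and $1-a$, at the cost $a\log a+(1-a)\log(1-a)$. Starting from $e_\ast$ these states remain empty, so $U^\bullet=0$ and \eqref{eq:target} is unchanged. The optimal action at time $0$ is $1/(1+\exp(-U^\circ(0,0,e_\ast)))$. \remEnde
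\end{remark}

The same games show that analyticity cannot be weakened to the Lipschitz continuity that is assumed in \cite{NS}.

\begin{proposition}[Lipschitz coefficients]\label{prop:lip}
Let $T>0$. Suppose that a deterministic algorithm computes the equilibrium values with error $\eps$ for all monotone games with at most $3+p/\log p$ states whose reduced-form coefficients are bounded by $2$ and $2$-Lipschitz. Then it needs at least $\eps^{-(1/4-o(1))\,p/\log p}$ evaluations.
\end{proposition}

\begin{proof}
Run the algorithm on \eqref{eq:hard} with $\varphi=0$, and let $x_1,\dots,x_N$ be the points at which $\varphi$ is evaluated. We may assume $N\ge1$. The algorithm returns the same answer for $\varphi(x)\defined\min_l|x-x_l|/S$.

The last $n$ coordinates of $\xi$ have a density bounded by $n!$, and an $\ell^1$ ball of radius $s$ in $\mathbb R^n$ has volume $(2s)^n/n!$. Thus $\mathbb P(|\xi-y|\le s)\le(2s)^n$ for all $y$. For $s\defined\frac12(2N)^{-1/n}$ we get $\mathbb E[\varphi(\tau_T\xi)]\ge\tau_Ts/(2S)$. By \eqref{eq:target},
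\[
2\eps\ge e^{-T}\frac{T^n}{n!}\,\frac{\tau_T}{4S}\,(2N)^{-1/n},
\]
that is, $\log(2N)\ge n(p-n\log n-O(n))$. It remains to take $n\defined\lfloor p/(2\log p)\rfloor$.
\end{proof}

\section{Application: Corruption Detection in Many Departments}\label{sec:appl}

We check our hypotheses in a version of the corruption model of \cite{KM} with the random audits of \cite[Section 5]{NS}. There are $D$ departments, and an agent is corrupt, honest or penalized, so $\mathbb S=\{C,H,R\}\times\{1,\dots,D\}$. An audit moves all agents from $(C,l)$ to $(R,l)$ in the departments $l$ that it covers. These departments may depend on the number of earlier audits.

Agents in $(C,l)$ and $(H,l)$ choose an intensity $a\in[0,1]$ of switching to the other of these two states, at the cost
\[
ca+a\log a+(1-a)\log(1-a).
\]
All other intensities, such as peer pressure, detection, recovery and transfers between departments, are affine in $m$. So are the incomes $f^i(m)$ and the audit intensity $\lambda(m)$. We assume that the total intensity of leaving any state, the incomes and $\lambda$ are bounded on $\PP$ by a number $\bar q$ that does not depend on $D$. There is no terminal reward.

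If $x$ is the gain in value from switching, then
\[
\hat a=\frac1{1+e^{c-x}},\qquad\hat\psi^i=f^i(m)+\log(1+e^{x-c})-x\hat a.
\]
Both $\hat a$ and $\hat\psi^i-f^i$ are holomorphic and bounded on the strip $|\operatorname{Im}x|<2$. An affine function of $m$ equals $\sum_im^i\phi_i$, where the $\phi_i$ are its values at the vertices of $\PP$, so its bound at most doubles on $\{d_\PP(m)<1\}$. Hence Assumption~\ref{ass:main} holds with $\rho=1$, with $K$ depending only on $\bar q$ and $c$, and with $V=1+K\max\{T,1\}$.

By Theorem~\ref{thm:exist}, a master field exists on a horizon that does not depend on $D$. It exists on every horizon if the intensities do not depend on $m$ and the only interaction is that the income in $(C,l)$ decreases with the mass in $(C,l)$. In both cases, an equilibrium value or action is computed with error $\eps$ in $D^2\eps^{-o(1)}$ arithmetic operations and evaluations, with no bound on the number of audits. The entropic cost matters here. The quadratic cost of \cite{NS} produces a kink in $\hat a$ at $x=0$ and is not covered by Assumption~\ref{ass:main}.

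\appendix

\section{Analyticity of the Master Field}\label{app:analytic}

\begin{proof}[Proof of Lemma~\ref{lem:char}]
On the first segment of $\gamma_t$ the point $\pi_I(s)$ is constant, $d_I(s)$ decreases at unit speed, and $d_\PP(\mu_s)$ grows at speed at most $B$. On the second segment we compare $\mu$ with the real solution that starts at time $\pi_I(t)$ from a point of $\PP$ nearest to $\mu_{\pi_I(t)}$. That solution stays in $\PP$, so Gronwall's inequality gives $d_\PP(\mu_s)\le e^{\kappa(s-\pi_I(t))}d_\PP(\mu_{\pi_I(t)})$. Thus $\nu_I(s,\mu_s)\le\nu_I(t,m)$ as long as the solution exists. It stays in a compact subset of $\Omega$ and hence exists along all of $\gamma_t$.

Fix $(\bar t,\bar m)\in\Omega$. By holomorphic dependence on the initial data, the solution $\mu(s;t,m)$ is holomorphic in all its arguments for $(t,m)$ near $(\bar t,\bar m)$ and for $s$ in a simply connected neighbourhood of the simple path $\gamma_{\bar t}$. This neighbourhood contains $\gamma_t$ for $t$ near $\bar t$. Therefore $\mu_{t_1}=\mu(t_1;t,m)$ and $\cI_Yg(t,m)=\int_t^{t_1}g(s,\mu(s;t,m))\de s$, where the integral does not depend on the path within the neighbourhood. Both functions are holomorphic. Along a characteristic the first is constant and the second has derivative $-g$.
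\end{proof}

The next lemma does not presuppose a master field, and we use it in a real version as well. For $\sigma=0$ we let $\Omega(I,0)\defined I\times\PP$, read $\{d_\PP<\sigma\}$ as $\PP$, and read ``holomorphic'' as ``continuous''. The important point is that $\tau$ does not shrink with $\sigma$.

\begin{lemma}[local solutions]\label{lem:local}
For each $L\ge1$ there is $\tau>0$, depending only on $L,B,\rho$, with the following property. Let $I=[t_0,t_1]$ have length at most $\tau$, and let $0\le\sigma\le\min\{\tau,\rho/(12L)\}$. Let $\Psi_1$ be holomorphic and $3L$-Lipschitz on $\{d_\PP<\sigma\}$, and real with $|\Psi_1|\le V-1$ on $\PP$. Then
\[
\Phi(Y)\defined\Psi_1(\mu_{t_1})+\cI_YG[Y]
\]
has exactly one admissible fixed point on $\Omega(I,\sigma)$. If $\sigma>0$, it satisfies $\cD_YY+G[Y]=0$.
\end{lemma}

\begin{proof}
The admissible functions form a nonempty complete metric space under the supremum norm, and all paths $\gamma_t$ have length at most $2\tau$. Let $Y$ be admissible. Then $\Phi(Y)$ is holomorphic by Lemma~\ref{lem:char}. If $2\tau B\le\rho/4$, it maps $I\times\PP$ into $\VV$, and its values are within $3L\sigma+2\tau B\le\rho/2$ of $\VV$.

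The characteristics are $e^{2\kappa\tau}$-Lipschitz in $m$, and $G[Y]$ is $B(1+8L)$-Lipschitz. So $\Phi(Y)$ has Lipschitz constant at most
\[
e^{2\kappa\tau}\big(3L+2\tau B(1+8L)\big),
\]
which is at most $4L$ for small $\tau$. For two admissible functions the characteristics differ by at most $2\tau Be^{2\kappa\tau}\|Y-Y'\|$. Hence
\[
\|\Phi(Y)-\Phi(Y')\|\le(8L+4)B\tau\,\|Y-Y'\|,
\]
and $\Phi$ is a contraction for small $\tau$. The differential equation follows from Lemma~\ref{lem:char}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:analytic}]
Divide $[0,T]$ into $\lceil T/\tau\rceil$ equal intervals and proceed backwards. Let $I=[t_0,t_1]$ be one of them. Suppose that $U(t_1,\cdot)$ extends holomorphically to $\{d_\PP<\sigma'\}$ for a constant $\sigma'$, with the bound $K+V$. This is true for $t_1=T$.

At points of $\PP$ the derivative $D_mU(t_1,\cdot)$ has norm at most $L$ in real directions, and hence at most $2L$ in complex directions. By Cauchy's estimate, the second derivative is bounded by $16(K+V)/(\sigma')^2$ on $\{d_\PP<\sigma'/2\}$. So $U(t_1,\cdot)$ is $3L$-Lipschitz on the convex set $\{d_\PP<\sigma\}$ for a smaller constant $\sigma\le\min\{\tau,\rho/(12L)\}$. On $\PP$ it is bounded by $V-1$, by Theorem~\ref{thm:verif}(ii).

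Lemma~\ref{lem:local} gives an admissible fixed point $Y_I$ on $\Omega(I,\sigma)$. On $I\times\PP$, both $Y_I$ and $U$ are admissible fixed points of the real version of $\Phi$, so they coincide. In particular $U(t_0,\cdot)$ extends to $\{d_\PP<\sigma e^{-\kappa\tau}\}$, and the induction continues.

We obtain a constant $\sigma_0$ such that each $Y_I$ is defined on $\{d_I(t)<2\sigma_0,\ d_\PP(m)<2\sigma_0\}$ and only the sets of adjacent intervals overlap. If two intervals meet at $t_1$, the overlap is $\{|t-t_1|<2\sigma_0,\ d_\PP(m)<2\sigma_0\}$. At $t=t_1$ the two functions agree on $\PP$, and hence for all $m$ by the identity theorem. Both solve $\partial_tY=-D_mY\cdot F[Y]-G[Y]$, which determines all time derivatives at $t_1$ recursively from the values at $t_1$. So they agree on the overlap, and together the $Y_I$ form the required extension.
\end{proof}

\section{Proof of the Existence Theorem}\label{app:exist}

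For short horizons, Theorem~\ref{thm:exist} is Lemma~\ref{lem:local} with $\sigma=0$, $\Psi_1=\Psi$ and $L=B$; the field has constant $4B$. For monotone games we need the following a priori estimate.

\begin{lemma}\label{lem:apriori}
Let the game be monotone, and let $U$ be a master field on an interval $[t_0,T]$. Then $U$ is $L_\ast$-Lipschitz in $m$, where $L_\ast\defined2b_\ast+4BTb_\ast^2$ and $b_\ast\defined B(1+T)$.
\end{lemma}

\begin{proof}
We omit the arguments $t$ and $k$ of the coefficients. Let $H^i(v)\defined\max_a\{\psi_0^i(a)+(Q(a)v)^i\}$, so that $\hat\psi+\hat Qv=H(v)+f(m)$. By the definition of $\hat a$,
\[
\Theta(v,v')\defined H(v')-H(v)-\hat Q(v)(v'-v)\ge0
\]
in each coordinate. Adding $\Theta(v,v')$ and $\Theta(v',v)$ shows that $\Theta^i(v,v')\le B|v-v'|^2$ on $\VV$.

Let $|v|,|v'|\le V-1$, and let $\Delta^i$ be the $i$-th row of $\hat Q(v')-\hat Q(v)$. Since $|\Delta^i|\le2B$, the vector $v''\defined v'-\frac{|\Delta^i|}{2B}\operatorname{sign}(\Delta^i)^\top$ lies in $\VV$. From
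\[
0\le\Theta^i(v,v'')=\Theta^i(v,v')+\Theta^i(v',v'')+\Delta^i(v''-v')
\]
we obtain
\begin{equation}\label{eq:coco}
\Theta^i(v,v')\ge\frac{|\Delta^i|^2}{4B}.
\end{equation}

Start the equilibrium flows $M$ and $M'$ at $(t,k,m)$ and $(t,k,m')$. As $\lambda$ does not depend on the population, we can drive both by the same process $Z$. Let $y_s\defined U(s,Z_s,M_s)$ and $y'_s\defined U(s,Z_s,M'_s)$. They are bounded by $V-1$, by Theorem~\ref{thm:verif}(ii). At a shock, the product $(M-M')(y-y')$ jumps by
\[
\Xi\defined(M-M')\big(\cJ U(M)-\cJ U(M')-y+y'\big).
\]
Between shocks its derivative is
\[
M\Theta(y,y')+M'\Theta(y',y)-(M-M')\big(f(M)-f(M')\big)-\lambda\,\Xi.
\]
The last term compensates the jumps. Put $\delta_m\defined|m-m'|$ and $\delta_y\defined|y_t-y_t'|$. Taking expectations and using monotonicity and \eqref{eq:coco}, we find
\begin{equation}\label{eq:energy}
\mathbb E\int_t^T\sum_iM_s^i\,|\Delta_s^i|^2\de s\le4B\,\delta_m\delta_y,
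\end{equation}
where $\Delta^i_s$ is formed with $y_s$ and $y_s'$.

Between shocks, $M-M'$ has derivative $(M-M')\hat Q(y')+M(\hat Q(y)-\hat Q(y'))$. Stochastic matrices do not increase the $\ell^1$ norm. Variation of constants, the Cauchy--Schwarz inequality and \eqref{eq:energy} therefore give
\[
\mathbb E\sup_s|M_s-M_s'|\le\delta_m+\mathbb E\int_t^T\sum_iM_s^i|\Delta_s^i|\de s\le\delta_m+(4BT\delta_m\delta_y)^{1/2}.
\]
By Theorem~\ref{thm:verif}(ii), $y_t$ and $y_t'$ are the values of two control problems that differ only through the $B$-Lipschitz rewards $f$ and $\Psi$. Hence
\[
\delta_y\le b_\ast\big(\delta_m+(4BT\delta_m\delta_y)^{1/2}\big)\le b_\ast\delta_m+\tfrac12\delta_y+2BTb_\ast^2\delta_m,
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist} for monotone games]
Let $\tau$ be given by Lemma~\ref{lem:local} for $L=L_\ast$. Suppose that a master field has been constructed on $[t_1,T]$; initially $t_1=T$ and $U(T,\cdot)=\Psi$. By Lemma~\ref{lem:apriori} and Theorem~\ref{thm:verif}(ii), $U(t_1,\cdot)$ is $L_\ast$-Lipschitz and bounded by $V-1$. Lemma~\ref{lem:local} with $\sigma=0$ extends $U$ to a master field on $[\max\{t_1-\tau,0\},T]$. After finitely many steps we reach $[0,T]$, and Lemma~\ref{lem:apriori} shows that the field has constant $L_\ast$.
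\end{proof}

\end{document}
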